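# SHARP SEMILOCAL LOWER BOUNDS AND EXACT ORDER OF A FIFTH ORDER METHOD FOR CONVEX PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove lower error bounds for the Sharma–Gupta method that hold for each individual operator, as the right-hand side varies. The operator $T$ is of class $C^3$ on a convex domain of a real Hilbert space, and $T'$ is self-adjoint, positive and invertible. If the metric defined by $T'$ is complete, the supremum of the asymptotic error constants is at least $15/128$ times the fourth power of the self-concordance constant. The logarithmic barrier gives equality, and a semilocal version is also sharp. For nonaffine analytic operators of this kind on $\mathbb R^m$ with $[T']^{-1}$, $T''$, $T'''$ bounded, the R-order is exactly five for almost every right-hand side and almost every starting point near the solution. Finally, for $T\in C^4$, the fifth order error term vanishes for all right-hand sides exactly when $T$ is affinely equivalent to a direct sum of copies of $t$, $t^{2/3}$ and $t^{4/5}$.

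**AMS Subject Classification:** 65J15, 65H10, 47J25

**Key Words:** nonlinear equation, lower error bound, Hilbert space, R-order, self-concordance

## 1. Introduction

Consider an equation $T(x)=b$, where $T$ is defined on an open convex set $\Omega$. Sharma and Gupta [1] introduced the fifth order method

$$
\begin{aligned}
y_n&=x_n-\tfrac12\Gamma_n(T(x_n)-b),\\
z_n&=x_n-[T'(y_n)]^{-1}(T(x_n)-b),\\
x_{n+1}&=z_n-\big(2[T'(y_n)]^{-1}-\Gamma_n\big)(T(z_n)-b),
\end{aligned}\tag{1}
$$

with $\Gamma_n=[T'(x_n)]^{-1}$. Jaiswal and Panday [2] analysed it in Banach spaces by recurrence relations. Suppose $\|\Gamma_0\|\le\tau$, $\|\Gamma_0(T(x_0)-b)\|\le\rho$, $\|T''\|\le K_2$, and $T''$ is $K_3$-Lipschitz. For small $\rho$, their estimate takes the form

$$\|x_n-x^*\|\le A\rho\,\zeta^{(5^n-1)/4},\qquad \zeta\asymp(K_2^2\tau^2+K_3\tau)^2\rho^4.\tag{2}$$

Argyros and George [3] later obtained convergence under weaker conditions. These results bound the error from above.

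Optimality results for iterative methods usually select a difficult function from a class. Examples are Hildebrand's exact worst-case analysis of Newton's method on self-concordant functions [4] and Colbrook's proof of the Kung–Traub conjecture [5]. Such results leave open whether (2) can be improved for a *given* operator. We study this question for gradients of convex functions. We know of no earlier lower bound or classification of this kind for (1).

The following condition is assumed throughout.

**(C)** $X$ is a real Hilbert space, $T\in C^3(\Omega,X)$, and every $T'(x)$ is self-adjoint, positive and boundedly invertible.

For $p\in\Omega$, put $\langle h,k\rangle_p=\langle T'(p)h,k\rangle$, with norm $|h|_p$. Let $d$ be the length metric on $\Omega$ defined by these norms. It induces the norm topology. Define

$$\alpha(p)=\sup_{|h|_p=1}\langle T''(p)(h,h),h\rangle,\qquad \beta(p)=\sup_{|h|_p=1}|\langle T'''(p)(h,h,h),h\rangle|,$$

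and let $\bar\alpha,\bar\beta$ be their suprema over $\Omega$. They are the affine invariant counterparts of $K_2\tau$ and $K_3\tau$, and $\bar\alpha$ is the self-concordance constant. For the iteration (1) with $b=T(p)$, set

$$C_n(p)=\limsup_{x_0\to p}\frac{|x_n-p|_p}{|x_0-p|_p^{5^n}}.$$

Our main result, Theorem 7, is a sharp lower bound for the supremum of $C_1/\alpha^4$ over a complete $d$-ball. When $(\Omega,d)$ is complete and $\bar\alpha,\bar\beta<\infty$, Theorem 8 gives the converse of (2):

$$\sup_pC_n(p)\ge\Big(\frac{15}{128}\bar\alpha^4\Big)^{(5^n-1)/4},\qquad \sup_p C_1(p)\asymp(\bar\alpha^2+\bar\beta)^2.$$

These hypotheses hold if $\Omega=X$ and $\tau,K_2,K_3$ are global bounds, because then $d(x,y)\ge\tau^{-1/2}\|x-y\|$, $\bar\alpha\le\tau^{3/2}K_2$ and $\bar\beta\le\tau^2K_3$. Theorem 9 deduces the exact R-order for nonaffine analytic systems under the same hypotheses. Theorem 10, which needs no completeness, finds all $C^4$ operators with $C_1\equiv0$.

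Several ideas are borrowed. Varying the base point at an extremum of the second coefficient is the source of Marty's relation in function theory [6]. Maximizing a cubic form on the sphere is Ejiri's device [7]. Hildebrand [8] used the algebra of third derivatives to classify Hessian potentials satisfying a different equation. The proof of Theorem 9 uses the Green function of complex dynamics [9].

We now fix $p$. Unless indicated otherwise, inner products and norms in Sections 1–3 are from here on those at $p$. Put

$$hk=[T'(p)]^{-1}T''(p)(h,k),\qquad B(h,k,l)=[T'(p)]^{-1}T'''(p)(h,k,l),$$

and write $L_hk=hk$, $h^3=h(hh)$, $B_h=B(h,h,\cdot)$ and $B(h)=B_hh$. The forms $\langle hk,l\rangle$ and $\langle B(h,k,l),m\rangle$ are symmetric. By Banach's theorem [10], the norm of a symmetric multilinear form on a Hilbert space equals its norm on the diagonal. Hence $|hk|\le\alpha|h||k|$ and $|B(h)|\le\beta|h|^3$.

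The map $h\mapsto h^3$ is the gradient of $|h^2|^2/4$, and its derivative is $L_{h^2}+2L_h^2$. Thus the cubic maps

$$U(h)=6h^3-B(h),\qquad V(h)=U(h)-h^3$$

are gradients and have self-adjoint derivatives.

**Lemma 1.** *If $b=T(p)$ and $x_0=p+h$, then $x_1-p=E_p(h)+o(|h|^5)$, where*

$$E_p(h)=\tfrac1{288}\big(U'(h)-6L_h^2\big)U(h).\tag{3}$$

*The remainder is $O(|h|^6)$ if $T\in C^4$. Moreover,*

$$96\langle E_p(h),h\rangle=|V(h)|^2-|h^3|^2,\tag{4}$$

*and $C_n(p)=\sup_{|h|=1}|E_p^n(h)|$, where $E_p^n$ is the $n$-fold composition.*

*Proof.* By affine invariance, we may expand with $p=b=0$ and $T'(0)=I$. Then

$$T(h)=h+\tfrac12h^2+\tfrac16B(h)+o(|h|^3),\qquad [T'(h)]^{-1}=I-L_h+L_h^2-\tfrac12B_h+o(|h|^2).$$

So $y_0=\frac12h+\frac14h^2+O(|h|^3)$, and

$$T'(y_0)=I+\tfrac12L_h+\tfrac14L_{h^2}+\tfrac18B_h+o(|h|^2).$$

It follows that

$$z_0=[T'(y_0)]^{-1}\big(T'(y_0)h-T(h)\big)=\tfrac1{24}U(h)+o(|h|^3).$$

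The operator $M=2[T'(y_0)]^{-1}-\Gamma_0$ satisfies

$$I-M=\tfrac12(L_{h^2}+L_h^2)-\tfrac14B_h+o(|h|^2)=\tfrac1{12}\big(U'(h)-6L_h^2\big)+o(|h|^2).$$

Since $x_1=(I-M)z_0+O(|z_0|^2)$, we get (3). For $T\in C^4$, each $o(|h|^j)$ above is $O(|h|^{j+1})$.

Euler's identity $U'(h)h=3U(h)$ gives $288\langle E_p(h),h\rangle=3|U(h)|^2-6\langle U(h),h^3\rangle$, which is (4). Finally, induction gives $x_n-p=E_p^n(h)+o(|h|^{5^n})$. □

Next, let $F(x,h)=\langle T''(x)(h,h),h\rangle/\langle T'(x)h,h\rangle^{3/2}$, in the original inner product of $X$. Then $\alpha(x)=\sup_{|h|_p=1}F(x,h)$.

**Lemma 2.** *The function $\alpha$ is continuous. Uniformly for $|h|=1$,*

$$F(p+z,h)=\langle h^2,h\rangle+\langle G(h),z\rangle+o(|z|),\qquad G(h)=B(h)-\tfrac32\langle h^2,h\rangle h^2.\tag{5}$$

*The remainder is $O(|z|^2)$ if $T\in C^4$. If $|e_j|=1$ and $\langle e_j^2,e_j\rangle\to\alpha=\alpha(p)$, then*

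$$e_j^2-\alpha e_j\to0,\qquad U(e_j)+G(e_j)-\tfrac92\alpha^2e_j\to0.\tag{6}$$

*Proof.* Formula (5) follows by expanding $T'$ and $T''$ in operator norm, and it implies continuity of $\alpha$. Since $|e_j^2|\le\alpha$, we have $|e_j^2-\alpha e_j|^2\le2\alpha(\alpha-\langle e_j^2,e_j\rangle)\to0$. Hence $e_j^3-\alpha^2e_j\to0$. It remains to use $U(h)+G(h)=6h^3-\frac32\langle h^2,h\rangle h^2$. □

Write $D(a,R)=\{x\in\Omega:d(a,x)\le R\}$.

**Lemma 3.** *Let $D(a,R)$ be $d$-complete, $\alpha(a)>0$ and $\eta>1/(R\alpha(a))$. Then there is $p\in D(a,R)$ with $\alpha(p)\ge\alpha(a)$ such that every sequence $e_j$ as in Lemma 2 satisfies*

$$\limsup_j\big|U(e_j)-\tfrac92\alpha(p)^2e_j\big|\le\eta\,\alpha(p)^2.\tag{7}$$

*Proof.* Apply Ekeland's principle [11] to the lower semicontinuous function $w=1/\alpha:D(a,R)\to(0,\infty]$. It gives a point $p$ with

$$w(p)+\eta\, d(a,p)\le w(a),\qquad w(x)\ge w(p)-\eta\, d(x,p)\quad\text{for } x\in D(a,R).$$

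The first inequality gives $\alpha(p)\ge\alpha(a)$ and $d(a,p)<R$. As $d(p,p+z)\le|z|+o(|z|)$, the second gives

$$\alpha(p+z)\le\alpha(p)+\eta\,\alpha(p)^2|z|+o(|z|).$$

Combine this with (5) for $h=e_j$, taking $z$ of length $t$ in the direction of $G(e_j)$. Letting $j\to\infty$ and then $t\to0$ yields $\limsup|G(e_j)|\le\eta\,\alpha(p)^2$. Now (6) gives (7). □

## 2. Relations for the Method when the Fifth Order Term Vanishes

This section is needed only for Theorem 10. We assume that $T\in C^4$ and $E_p=0$ for every $p\in\Omega$. By (3) and (4),

$$U'(h)U(h)=6L_h^2U(h),\qquad |V(h)|^2=|h^3|^2.\tag{8}$$

An *idempotent* at $p$ is a vector $c\ne0$ with $c^2=c$. For such a vector we use the self-adjoint operators

$$L=L_c,\qquad N=L+2L^2,\qquad W=U'(c).$$

If $U(c)=\sigma c$, then (8) forces $\sigma\in\{0,2\}$.

**Lemma 4.** *Every idempotent satisfies*

$$(W-6L^2)U(c)=0,\qquad(4L+3)(L-1)U(c)=0.\tag{9}$$

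*If $U(c)=\sigma c$, then $L$ and $W$ commute, and the following hold.*

*(a) If $\sigma=0$, then $W^2=6L^2W$ and $(L^2-L-1)W=0$.*

*(b) If $\sigma=2$, the joint spectrum of $(L,W)$ is contained in*

$$\{(0,0),\ (1,6),\ (\tfrac12,2),\ (-1,2),\ (-\tfrac13,-2)\}.$$

*Proof.* The first equation of (9) is (8) at $c$. The gradient of the second identity in (8) gives $(W-N)V(c)=3c$. Euler's identity gives $(W-N)c=3V(c)$. Adding, we find $(W-N)U(c)=3U(c)$, and the second equation of (9) follows.

Now let $U(c)=\sigma c$. Differentiate the first identity of (8) once and the second twice at $c$. Use $Q''(c)(c,k)=2Q'(c)k$, valid for every homogeneous cubic map $Q$. The results are

$$W^2+2\sigma W=6\sigma(L+L^2)+6L^2W,\tag{10}$$

$$(W-N)^2+2(\sigma-1)(W-N)=N^2+2N.\tag{11}$$

By (10), $L^2W$ is self-adjoint, so $W$ commutes with $L^2$.

Let $\sigma=0$. Then $W^3=6WL^2W\ge0$, so $W\ge0$. Equation (11) says that $WY+YW=0$ for $Y=W-2N-2$. Thus $Y$ commutes with $W^2$, hence with its positive square root $W$, and so $WY=0$. It follows that $W$ commutes with $N$ and with $L=N-2L^2$. Substituting $W^2=6L^2W$ in $WY=0$ proves (a).

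Let $\sigma=2$. Equation (10) expresses $L$ through $W$ and $L^2$, so $L$ commutes with $W$. Then (11) becomes $(W+2)(W-2N)=0$. Consider a joint spectral point $(\mu,w)$. If $w=-2$, then (10) gives $\mu=-\frac13$. Otherwise $w=2\mu+4\mu^2$, and (10) becomes $(w-2)(w-6\mu^2)=0$. This gives the other four points. □

Call an idempotent $c$ *regular* if $U(c)\in\{0,2c\}$ and the spectrum of $L$ on $c^\perp$ lies in $(-\infty,\frac12)$.

**Lemma 5.** *If $T$ is not affine, there is a regular idempotent at some point of $\Omega$.*

*Proof.* The function $\alpha$ is positive on a nonempty open set. A continuous function on an open subset of a Hilbert space has proximal subgradients at a dense set of points [12, Chapter 1, Theorem 3.1]. Applying this to $-\alpha$, we find $p$ with $\alpha(p)>0$ and $\xi\in X$ such that

$$\alpha(p+z)\le\alpha(p)+\langle\xi,z\rangle+O(|z|^2).$$

Multiplying $T$ by a positive constant, we may assume $\alpha(p)=1$. Compare this inequality with (5) at $z=t(G(h)-\xi)$, for a fixed small $t>0$. We obtain a constant $A$ such that

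$$|G(h)-\xi|^2\le A\big(1-\langle h^2,h\rangle\big)\qquad\text{for }|h|=1.\tag{12}$$

*Step 1: the form of a maximizer.* Suppose that $|e|=1$ and $\langle e^2,e\rangle=1$. Then $e^2=e$. For a unit vector $k\perp e$, put $h_\phi=e\cos\phi+k\sin\phi$. Then

$$\langle h_\phi^2,h_\phi\rangle=1-\tfrac32\phi^2\langle(1-2L)k,k\rangle+O(\phi^3),\tag{13}$$

so $L\le\frac12$ on $e^\perp$.

Assume that $U(e)$ is not parallel to $e$. By (8), $V(e)=re+sk$ for some unit $k\perp e$, with $r^2+s^2=1$ and $s\ne0$. By (9), $Lk=-\frac34k$. The trigonometric polynomial $g(\phi)=\langle V(h_\phi),h_\phi\rangle$ has degree at most four and satisfies $|g|\le1$, $g(0)=r$, $g'(0)=4s$.

The Bernstein–Szegő inequality states that $g'^2+16g^2\le16$, and that equality at a point where $g'\neq0$ forces $g=\cos(4\phi-\phi_0)$ [13, Theorem 5.1.3]. This is the case here. Therefore, for all $\phi$,

$$|h_\phi^2|^2\ge|h_\phi^3|^2=|V(h_\phi)|^2\ge g^2+g'^2/16=1.$$

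But $Lk=-\frac34k$ gives $|h_\phi^2|^2=1-\frac54\phi^2+O(\phi^3)$, a contradiction.

Thus $U(e)=\sigma e$ with $\sigma\in\{0,2\}$. By (12), $\xi=G(e)=(\frac92-\sigma)e$, so $e=\xi/|\xi|$.

*Step 2: existence of a maximizer.* Pass to a Hilbert space ultrapower of $X$ along a free ultrafilter on $\mathbb N$. The product and $B$ extend termwise. Their symmetries and bounds persist, as do (8) and (12). A maximizing sequence defines a maximizer $e$ in the ultrapower. Step 1 and the proof of (9) use only these facts, so $e=\xi/|\xi|$, which belongs to $X$.

*Step 3: regularity.* Put $h=h_\phi$ in (12), divide by $\phi^2$ and let $\phi\to0$. By (13),

$$|(3L+12L^2-W)k|^2\le\tfrac32A\langle(1-2L)k,k\rangle\qquad\text{for }k\perp e.$$

If $\frac12$ were in the spectrum of $L$ on $e^\perp$, there would be a joint spectral point $(\frac12,w)$. Its approximate eigenvectors would give $w=\frac92$, whereas Lemma 4 gives $w\in\{0,2\}$. Hence $e$ is regular. □

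**Lemma 6.** *Let $e$ be a regular idempotent at $p$, with $U(e)=\sigma e$. Put*

$$\kappa=6-\sigma,\qquad\theta=\frac{\kappa-2}{\kappa-1}\in\Big\{\frac23,\frac45\Big\},\qquad \ell(x)=1-(\kappa-1)\frac{\langle x-p,e\rangle_p}{|e|_p^2}.$$

*Then, for all $x\in\Omega$,*

$$\ell(x)>0,\qquad T'(x)e=\ell(x)^{\theta-1}T'(p)e.\tag{14}$$

*Proof. Step 1: continuation.* Since $1-2L$ is invertible, the implicit function theorem gives a $C^2$ field of idempotents $c(x)$ near $p$, with $c(p)=e$. The operators $L,W$ are then $C^1$ in $x$. The eigenvalue $1$ of $L$ stays simple, and the rest of the spectrum stays below $\frac12$.

If $\sigma=2$, then $4L+3$ is invertible at $p$ by Lemma 4, and hence near $p$. So (9) makes $U(c)$ parallel to $c$, and $U(c)=2c$ by continuity.

If $\sigma=0$, Lemma 4(a) shows that $(W-6L^2)^2+(4L+3)^2(L-1)^2$ is invertible at $p$, and hence near $p$. So (9) gives $U(c)=0$.

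In both cases $c(x)$ is regular near $p$, with the same $\sigma$.

*Step 2: differential relations.* For fixed $h,k$, the derivative of the product $hk$ with respect to the base point in the direction $z$ is $B(h,k,z)-z(hk)$. Let $J=c'(x)$, and let a dot denote differentiation along the field $c$. We have $B_c=2N-W/3$ and $B_cc=\kappa c$. Differentiating $c^2=c$, and then $L$, gives

$$(1-2L)J=B_c-L,\qquad Jc=(1-\kappa)c,\qquad\dot L=3L^2+(3-\kappa)L-\tfrac13W.\tag{15}$$

In particular, $\dot L$ commutes with $L$ and $W$.

Let $\sigma=2$. By Lemma 4(b), $\pi(L)=0$ for a fixed polynomial $\pi$ with five simple roots. Thus $\pi'(L)\dot L=0$, and $\dot L=0$. At the five points of Lemma 4(b), the expression $3\mu^2-\mu-w/3$ takes the values $0,0,-\frac5{12},\frac{10}3,\frac43$. Only the first two points can occur, so $L^2=L$ and $W=6L$.

Let $\sigma=0$. Differentiate $(L^2-L-1)W=0$ along $c$ and multiply on the left by $W$. This gives $(2L-1)\dot LW^2=0$. At a joint spectral point with $w\ne0$ we would have $w=6\mu^2$, $\mu^2=\mu+1$ and $(2\mu-1)(\mu^2-3\mu)=0$, which is impossible. Hence $W=0$, and by (15)

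$$J=\psi(L),\qquad\psi(\mu)=\frac{\mu+4\mu^2}{1-2\mu},\qquad \dot L=3L(L-1).$$

Differentiating $Jc=-5c$ and using the symmetry of $c''$ gives $\dot J+J^2+5J=0$. On the other hand,

$$3\mu(\mu-1)\psi'+\psi^2+5\psi=\mu(\mu-1)\frac{3(1+8\mu-8\mu^2)+(1+4\mu)(4\mu-5)}{(1-2\mu)^2}=-2\mu(\mu-1).$$

So again $L^2=L$.

*Step 3: integration.* In both cases $L$ is the $\langle\cdot,\cdot\rangle_x$-orthogonal projection onto $\mathbb Rc(x)$, and $B_c=\kappa L$. By (15),

$$c'=(1-\kappa)L,\qquad (T'c)'=T'(L+J)=(2-\kappa)T'L.$$

Thus $c(x)$ and $T'(x)c(x)$ have constant directions on a ball about $p$. It follows that $Lz=\langle z,e\rangle_p\,e/|e|_p^2$ there. The first equation now gives $c(x)=\ell(x)e$. Write $T'(x)e=u(x)T'(p)e$. The second equation gives $(1-\kappa)\ell\,du=u\,d\ell$, so $u=\ell^{\theta-1}$. This proves (14) near $p$.

Let $O$ be the interior of the set where (14) holds, and let $x\in\Omega\cap\overline O$. Continuity of $T'$ forces $\ell(x)>0$. The identity (14) and its first two derivatives therefore hold at $x$. They show that $c=\ell(x)e$ is an idempotent at $x$, that $L_c$ is the projection onto $\mathbb Re$, and that $B(c)=\kappa c$. So $c$ is regular.

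The local result at $x$ has $\ell/\ell(x)$ in place of $\ell$, and it reduces to the same formula (14). Hence $x\in O$. Since $\Omega$ is connected, $O=\Omega$. □

## 3. Semilocal Lower Bounds and Exact Order

**Theorem 7.** *Assume (C). Let $D(a,R)$ be $d$-complete, let $\alpha(a)>0$, and suppose $\varepsilon=1/(R\alpha(a))<5/2$. Then*

$$\sup\Big\{\frac{C_1(p)}{\alpha(p)^4}:\ p\in D(a,R),\ \alpha(p)\ge\alpha(a)\Big\}\ \ge\ q(\varepsilon):=\frac{(5-2\varepsilon)(9-2\varepsilon)}{384}.\tag{16}$$

*The constant $q(\varepsilon)$ is best possible for every $\varepsilon\in(0,5/2)$. For $\varepsilon\ge5/2$, no positive constant is possible.*

*Proof.* Apply Lemma 3 with $\varepsilon<\eta<5/2$. By (6) and (7), $\liminf|V(e_j)|\ge(\frac72-\eta)\alpha(p)^2$. Since $|e_j^3|\le\alpha(p)^2$, identity (4) gives

$$96\,C_1(p)\ge\big((\tfrac72-\eta)^2-1\big)\alpha(p)^4=96\,q(\eta)\,\alpha(p)^4.$$

Letting $\eta\downarrow\varepsilon$ proves (16).

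For sharpness, take $\Omega=(0,\infty)$ and $T'(t)=t^{\theta-1}$ with $-1\le\theta<1$. In the notation of Section 1, $B(h)=\kappa h^3$, where

$$\kappa=\frac{2-\theta}{1-\theta}=\frac32+\varepsilon_\theta,\qquad\varepsilon_\theta=\frac{1+\theta}{2(1-\theta)}.$$

By (3),

$$\alpha(t)=(1-\theta)t^{-(1+\theta)/2},\qquad\frac{C_1(t)}{\alpha(t)^4}=\frac{|(6-\kappa)(4-\kappa)|}{96}=|q(\varepsilon_\theta)|.\tag{17}$$

For $\theta>-1$, the $d$-distance from $a$ to $0$ is $1/(\varepsilon_\theta\alpha(a))$, and the distance to $\infty$ is infinite. So $D(a,R)$ is compact whenever $\varepsilon>\varepsilon_\theta$. For $\varepsilon\le5/2$, let $\varepsilon_\theta\uparrow\varepsilon$. For $\varepsilon>5/2$, take $\theta=2/3$, for which $\varepsilon_\theta=5/2$ and $C_1\equiv0$. □

The completeness hypothesis can be checked from the usual data. If the closed norm ball of radius $r$ about $a$ lies in $\Omega$ and $\|[T']^{-1}\|\le\tau$ on it, then every $R<r/\sqrt\tau$ is admissible.

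**Theorem 8.** *Assume (C), and let $(\Omega,d)$ be complete. Then, with infinite values allowed,*

$$\max\Big\{\frac{15}{128}\bar\alpha^4,\ \frac{\bar\beta^2}{625}\Big\}\le\sup_pC_1(p)\le\frac{(\bar\beta+6\bar\alpha^2)(\bar\beta+8\bar\alpha^2)}{96}.\tag{18}$$

*If $\bar\alpha,\bar\beta<\infty$, then for every $n\ge1$*

$$\sup_pC_n(p)\ge\Big(\frac{15}{128}\bar\alpha^4\Big)^{(5^n-1)/4}.\tag{19}$$

*Equality holds in (19) for all $n$ when $T(t)=-1/t$ on $(0,\infty)$.*

*Proof.* Let $S=\sup_pC_1(p)$. Letting $R\to\infty$ in (16) gives $S\ge q(0)\alpha(a)^4=\frac{15}{128}\alpha(a)^4$ for every $a$. For $|h|=1$, identity (4) then gives

$$|B(h)|\le5\bar\alpha^2+\sqrt{96S+\bar\alpha^4}\le\Big(5\sqrt{\tfrac{128}{15}}+\sqrt{96+\tfrac{128}{15}}\Big)\sqrt S\le25\sqrt S.$$

This proves the left inequality of (18). For the right one, note that $|U(h)|\le\beta+6\alpha^2$ on the unit sphere. By Banach's theorem, $\|U'(h)\|\le3(\beta+6\alpha^2)$ there. Now use (3).

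For (19), we may assume $\bar\alpha>0$. Apply Lemma 3 with $\alpha(a)\to\bar\alpha$ and $\eta\to0$. We obtain points $p_j$ and vectors $e_j$ with $|e_j|_{p_j}=1$ such that, in the products and norms at $p_j$,

$$e_j^3=\bar\alpha^2e_j+o(1),\qquad U(e_j)=\tfrac92\bar\alpha^2e_j+o(1).$$

The operators $U'(e_j)-6L_{e_j}^2$ are uniformly bounded. Hence

$$E_{p_j}(e_j)=\tfrac1{288}\cdot\tfrac92\bar\alpha^2\big(3U(e_j)-6e_j^3\big)+o(1)=\tfrac{15}{128}\bar\alpha^4e_j+o(1).$$

The maps $E_{p_j}$ are homogeneous of degree five and uniformly Lipschitz on bounded sets in their own norms. So, for fixed $n$,

$$E_{p_j}^n(e_j)=\big(\tfrac{15}{128}\bar\alpha^4\big)^{(5^n-1)/4}e_j+o(1),$$

and Lemma 1 gives (19).

For $T(t)=-1/t$ the metric $dt/t$ is complete. Formula (17) gives $\alpha\equiv2$ and $C_1\equiv15/8$, and in one dimension $C_n=C_1^{(5^n-1)/4}$. □

We next pass from a fixed number of steps to whole sequences of iterates.

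**Theorem 9.** *Assume (C), with $X=\mathbb R^m$ and $T$ real analytic and not affine. Let $(\Omega,d)$ be complete and $\bar\alpha,\bar\beta<\infty$. Then there is a proper analytic subset $\Sigma\subset\Omega$ with the following property. If $p\notin\Sigma$ and $b=T(p)$, then for almost every $x_0$ in a neighbourhood of $p$, the limit*

$$\lim_{n\to\infty}\|x_n-p\|^{1/5^n}$$

*exists and lies in $(0,1)$. In particular, the R-order is exactly five.*

*Proof.* The coefficients of $E_p^m$ are analytic in $p$. By (19), their common zero set $\Sigma$ is proper. Fix $p\notin\Sigma$ and extend $E=E_p$ to $\mathbb C^m$, with the Euclidean norm.

Let $Z_k$ be the Zariski closure of $E^k(\mathbb C^m)$. These sets form a decreasing sequence of irreducible cones, which is constant from the first repetition on. Each strict inclusion lowers the dimension, and $Z_m\ne\{0\}$. So $Z=Z_m$ has positive dimension, and $E:Z\to Z$ is dominant.

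Let $\Delta$ be the intersection of $Z$ with the closed unit ball. A dominant map is a submersion at a dense set of smooth points. Thus $E(\Delta)$ contains a nonempty open subset of $Z$ and is not pluripolar in $Z$.

Sadullaev's theorem [14] states that the extremal function of a nonpluripolar compact subset of an irreducible algebraic set is locally bounded on that set. In our case, this gives $A\ge1$ such that

$$\max_\Delta|Q|\le A^{\deg Q}\max_{E(\Delta)}|Q|\quad\text{for every polynomial }Q.$$

Apply this to linear functionals of $E^n$. The numbers $s_n=\max_\Delta\|E^n\|$ satisfy $s_0=1$ and $s_n\le A^{5^n}s_{n+1}$. Therefore

$$s_n\ge A^{-(5^n-1)/4}.\tag{20}$$

The error map $\Phi:x_0-p\mapsto x_1-p$ extends holomorphically to a complex ball $\|h\|<r$. For small $r$, it satisfies $\|\Phi(h)\|\le r^{-4}\|h\|^5$ there. Hence the functions

$$g_n(h)=5^{-n}\log\big(\|\Phi^n(h)\|/r\big)$$

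are plurisubharmonic and decrease to a limit $g<0$.

The homogeneous term of degree $5^n$ in $\Phi^n$ is $E^n$. Cauchy's inequality gives $\max_{\|h\|\le r/2}\|\Phi^n(h)\|\ge(r/2)^{5^n}s_n$. By (20), there is $A'$ such that the nested compact sets $\{\|h\|\le r/2:\ g_n(h)\ge-A'\}$ are all nonempty. So $g\not\equiv-\infty$, and $\{g=-\infty\}$ is pluripolar.

A pluripolar set meets $\mathbb R^m$ in a set of Lebesgue measure zero. At all other real $h$, the required limit is $\exp g(h)\in(0,1)$. □

Without completeness, the fifth order term can vanish identically. The last theorem lists all such cases.

**Theorem 10.** *Assume (C) and $T\in C^4$, and fix $a\in\Omega$. Then $C_1(p)=0$ for all $p\in\Omega$ if and only if*

$$T(x)=T(a)+T'(a)\Big[P(x-a)+\sum_i\frac{(1+\gamma_it_i)^{\theta_i}-1}{\theta_i\gamma_i}\,e_i\Big],\qquad t_i=\langle x-a,e_i\rangle_a.\tag{21}$$

*Here $(e_i)$ is a possibly empty family, orthonormal for $\langle\cdot,\cdot\rangle_a$, and $P$ is the orthogonal projection onto its orthogonal complement. The parameters satisfy $\theta_i\in\{\frac23,\frac45\}$, $\gamma_i\ne0$, and $1+\gamma_it_i>0$ on $\Omega$.*

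*If such a $T$ is not affine, then for every $p$ and $b=T(p)$ the error $x_1-p$ is $O(\|x_0-p\|^6)$ but not $o(\|x_0-p\|^6)$.*

*Proof.* Use $\langle\cdot,\cdot\rangle_a$ as the inner product of $X$ and replace $T$ by $[T'(a)]^{-1}T$. This changes neither the iteration nor the local inner products, and it gives $T'(a)=I$.

Suppose $C_1\equiv0$. Call a unit vector $e$ an *axis* if

$$T'(x)e=(1+\gamma\langle x-a,e\rangle_a)^{\theta-1}e\quad\text{on }\Omega,$$

where the base is positive, $\gamma\ne0$ and $\theta\in\{\frac23,\frac45\}$. By Lemma 6, every regular idempotent is a multiple of an axis.

Choose a maximal orthonormal family of axes $(e_i)$, and let $X_0$ be its orthogonal complement. Each $T'(x)$ preserves $X_0$ and $X_0^\perp$. Also $T''(x)(e_i,k)=0$ for $k\in X_0$.

Assume that $T''(x)$ is nonzero on $X_0\times X_0$ for some $x$. The map $k\mapsto T(x+k)-T(x)$ sends $(\Omega-x)\cap X_0$ into $X_0$. It is not affine, and it satisfies (C) and (8). Lemma 5 gives it a regular idempotent $c\in X_0$. Since $L_c=0$ on $X_0^\perp$, this idempotent is also regular for $T$. This contradicts maximality.

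Hence $T''(x)(\cdot,k)=0$ for all $x$ and all $k\in X_0$, and so $T'(x)=I$ on $X_0$. Integration along segments gives (21).

Conversely, for (21) the iteration acts separately on each coordinate and is exact on the range of $P$. By (17), every coordinate of $E_p$ vanishes. So $C_1(p)=0$, and the error is $O(\|x_0-p\|^6)$ by Lemma 1.

Along an axis, the equation is affinely equivalent to $((1+h)^\theta-1)/\theta=0$. With ordinary powers of the scalar $h=x_0$, and $M$ as in Lemma 1, we have $x_1=(1-M)z_0+\frac{1-\theta}2z_0^2+O(h^7)$. Taylor expansion gives

$$\theta=\tfrac23:\qquad z_0\sim\frac{h^3}{108},\qquad1-M\sim-\frac{h^3}{324},\qquad x_1\sim-\frac{h^6}{69984},$$

$$\theta=\tfrac45:\qquad z_0\sim-\frac{h^4}{1000},\qquad1-M\sim-\frac{h^2}{50},\qquad x_1\sim\frac{h^6}{50000}.$$

In both cases the sixth order term is nonzero. □

## 4. Numerical Result

Consider the following integral equation, which has the nonlinearity used in [2] and a symmetric kernel:

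$$T(x)(s)=x(s)-\frac12\int_0^1\min(s,u)\cos x(u)\,du=b(s).$$

Take $\Omega=X=\{x\in H^1(0,1):x(0)=0\}$, with $\langle x,y\rangle=\int_0^1x'y'$. In this inner product,

$$\langle T'(x)h,k\rangle=\int_0^1h'k'+\frac12\int_0^1hk\sin x.$$

Since $h(u)^2\le u\|h\|^2$, we have $T'(x)\ge\frac34I$. So (C) holds and $d$ is complete. The same inequality gives

$$\bar\alpha\le\tfrac15\big(\tfrac43\big)^{3/2},\qquad\bar\beta\le\tfrac16\big(\tfrac43\big)^2.$$

The choice $p=0$, $h(s)=s$ gives $\bar\alpha\ge\frac18$. By Theorem 8,

$$2.8\cdot10^{-5}<\frac{15}{2^{19}}\le\sup_pC_1(p)<10^{-2},\qquad\sup_pC_n(p)\ge\Big(\frac{15}{2^{19}}\Big)^{(5^n-1)/4}.$$

Thus, even for this single operator, an estimate of the form (2) valid for all $b$ cannot have $\zeta=o(\rho^4)$.

Table 1 gives exact values of (17). The first three rows lie on the extremal curve of Theorem 7, and the last two are the exceptions of Theorem 10.

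**Table 1: Error constants of the scalar models**

| $T(t)$ | $\varepsilon_\theta$ | $C_1/\alpha^4$ | order |
|---|---|---|---|
| $-1/t$ | $0$ | $15/128$ | 5 |
| $\log t$ | $1/2$ | $1/12$ | 5 |
| $t^{1/2}$ | $3/2$ | $1/32$ | 5 |
| $t^{2/3}$ | $5/2$ | $0$ | 6 |
| $t^{4/5}$ | $9/2$ | $0$ | 6 |

Finally, neither self-adjointness nor positivity can be removed from (C). Let $g$ be any smooth function on $\mathbb R$ with $|g'|\le1$. The operator $T(s,t)=(s,\ t+g(s))$ is strongly monotone, and $T(s,t)=(t+g(s),\ s)$ has a self-adjoint invertible derivative. For both, $z_0$ has the correct first coordinate, and the last line of (1) corrects the second exactly. Hence $x_1$ is the solution for every $b$ and $x_0$.

## References

[1] J. R. Sharma, P. Gupta, An efficient fifth order method for solving systems of nonlinear equations, *Comput. Math. Appl.*, **67** (2014), 591–601.

[2] J. P. Jaiswal, B. Panday, Recurrence relations and semilocal convergence of a fifth order method in Banach spaces, *Int. J. Pure Appl. Math.* (2016).

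[3] I. K. Argyros, S. George, Expanding the applicability of a fifth order iterative method in Banach space under weak conditions, *Panamer. Math. J.*, **32** (1) (2022), 34–44.

[4] R. Hildebrand, Optimal step length for the Newton method near the minimum of a self-concordant function, arXiv:2003.08650 (2020).

[5] M. J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660 (2026).

[6] Ch. Pommerenke, Linear-invariante Familien analytischer Funktionen I, *Math. Ann.*, **155** (1964), 108–154.

[7] N. Ejiri, Totally real submanifolds in a 6-sphere, *Proc. Amer. Math. Soc.*, **83** (1981), 759–763.

[8] R. Hildebrand, Hessian potentials with parallel derivatives, *Results Math.*, **74** (2019).

[9] J. H. Hubbard, P. Papadopol, Superattractive fixed points in $\mathbb C^n$, *Indiana Univ. Math. J.*, **43** (1994), 321–365.

[10] S. Banach, Über homogene Polynome in $(L^2)$, *Studia Math.*, **7** (1938), 36–44.

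[11] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324–353.

[12] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York (1998).

[13] P. Borwein, T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York (1995).

[14] A. Sadullaev, An estimate for polynomials on analytic sets, *Math. USSR Izv.*, **20** (1983), 493–502.
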